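\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\Or}{\operatorname{O}}
\newcommand{\Un}{\operatorname{U}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\vep}{\varepsilon}

\title{Worst-case growth factors of orthogonal and unitary matrices\\ under Gaussian elimination with partial pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination with partial pivoting (GEPP) can produce exponential growth even on orthogonal matrices. Peca-Medlin placed the largest GEPP growth factor on $\Or(n)$ at $c\,2^{n-1}(1+o(1))$ with $1/\sqrt3\le c<1$, and conjectured that $c=1/\sqrt3$. We prove that $c=2/3$, and we also determine the order of the next term: in exact arithmetic, the largest growth factor is
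\[
2^n/3-\Theta(2^{n/2}).
\]
The same formula holds on the unitary group. We further compute the maximum exactly for $n\le6$, and show that the conjectured maximizer, the orthogonal QR factor of Wilkinson's matrix, is a maximizer if and only if $n\le 6$.
\end{abstract}

\section{Introduction and motivations}

Gaussian elimination (GE) reduces a nonsingular matrix $A=A^{(1)}$ to an upper triangular matrix $U=A^{(n)}$, where the intermediate form $A^{(k)}$ has had its first $k-1$ columns cleared below the diagonal. With partial pivoting (GEPP), the outcome is a factorization $PA=LU$ in which $P$ is a permutation matrix and $L$ is unit lower triangular with entries of modulus at most one. Since the work of Wilkinson \cite{Wi61}, the stability of this process has been measured by the \emph{growth factor}
\[
\rho(A)=\frac{\max_{i,j,k}|A^{(k)}_{ij}|}{\max_{i,j}|A_{ij}|},
\]
whose largest possible value under GEPP is $2^{n-1}$.

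Much recent work concerns the growth of random matrices \cite{HT,SY,Tr,Ur}. A complementary question is how much of the worst case survives when the input has structure. For example, Shah and Urschel \cite{SU} show that exponential GEPP growth persists for sparse matrices. Orthogonal matrices are a basic test class, because they are perfectly conditioned and any serious loss of accuracy is due to the algorithm. They have long supplied examples of large growth \cite{HH}, and Barlow and Zha \cite{BZ} showed that their growth can be exponential.

Write $g(\mathcal S)$ for the supremum of the GEPP growth factor over a set $\mathcal S$. The sharpest asymptotic estimate we know for the orthogonal group is that of Peca-Medlin \cite[Theorem 3.9]{PM}:
\begin{equation}\label{eq:old}
g(\Or(n))=c\,2^{n-1}(1+o(1))\qquad\text{for some } c\in[1/\sqrt3,1).
\end{equation}
The lower bound comes from the Barlow--Zha matrix $Q_n$. The same paper suggests, without proof, that $c$ may be at most $2/3$. It conjectures that $c=1/\sqrt3$ and, more precisely, that $g(\Or(n))=\rho(Q_n)$.

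Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
g(\Or(n))=\tfrac23\,2^{n-1}-\Theta(2^{n/2}),
\end{equation}
and gives the same formula for the unitary group $\Un(n)$. Hence $c=2/3$, and $Q_n$ misses the worst case by a factor tending to $2/\sqrt3$. Theorem~\ref{thm:small} decides the exact conjecture in every dimension: it holds for $n\le6$ and fails for all $n\ge7$.

We recall that a counterexample of order eight to the exact conjecture, obtained by changing one multiplier in the last row, was reported by Stepaniants \cite{St}. We cite that report from memory and do not rely on it. We claim no priority for the existence of a finite counterexample, or for the idea of altering a single multiplier. An example of fixed order does not bear on the value of $c$.

\subsection{Outline of paper}

Section~\ref{sec:large} recalls the known extremal matrices and expresses both parts of the growth factor through $L$. Section~\ref{sec:results} introduces a new orthogonal model and states the results. Their proofs are collected in Section~\ref{sec:proofs}.

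The mechanism behind \eqref{eq:new} is as follows. The matrix $Q_n$ maximizes the numerator of $\rho$, but most of its diagonal entries are close to $1$, while its last column only forces a denominator of about $\sqrt3/2$. Changing a multiplier at distance $d$ from the diagonal costs about $2^{n-d}$ in the numerator. We show that changes at distance $n/2-\mathcal O(1)$ or more suffice to remove all the large entries. Conversely, a diagonal entry near the middle stays large unless the multipliers within distance $n/2+\mathcal O(1)$ change appreciably.

\subsection{Background and notation}

All arithmetic is exact, $n\ge2$, and $\rho$ refers to GEPP unless marked otherwise. We write $\V e_i$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. Submatrices are indexed with colons, as in $A_{1:k,:}$. The triangular factor in a QR factorization has positive diagonal. As usual, GEPP makes no interchange when the diagonal entry is already a largest candidate pivot. The values of $g(\Or(n))$ and $g(\Un(n))$ do not depend on this convention (Remark~\ref{rem:ties}).

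\section{Large growth}\label{sec:large}

Wilkinson's matrix with growth $2^{n-1}$ has the lower triangular factor
\[
L_n=\V I-\sum_{i>k}\V e_i\V e_k^T .
\]
Higham and Higham \cite{HH} showed that, up to signs, every real matrix with this growth has the same factor. The inverse has unit diagonal and $(L_n^{-1})_{kl}=2^{k-l-1}$ for $k>l$, so
\begin{equation}\label{eq:Linv}
2^{k-l-1}\le (L_n^{-1})_{kl}\le 2^{k-l}\qquad(k\ge l).
\end{equation}
Its last row is $\V w^T=(2^{n-2},\dots,2,1,1)$. We set
\[
\omega=w_1=2^{n-2},\qquad
\beta_n=\frac{\|\V w\|^2}{\omega}=\frac{4\omega^2+2}{3\omega}=\frac{2^n+2^{3-n}}3 .
\]

For $\mathbb F=\mathbb R$ or $\mathbb C$, let $\mathcal L_n(\mathbb F)$ be the compact set of unit lower triangular matrices over $\mathbb F$ with entries of modulus at most one. Let $L=Q(L)R$ be the QR factorization. The Barlow--Zha matrix is $Q_n=Q(L_n)$, and $\rho(Q_n)=(2^{n-1}/\sqrt3)(1+o(1))$ by \cite[Corollary 3.3]{PM}.

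We use the correspondence between QR and LU factorizations from \cite{BZ} and \cite[Lemma 3.4]{PM}. For $L\in\mathcal L_n(\mathbb F)$, GEPP factors $Q(L)=LR^{-1}$ without interchanges, so $\rho(Q(L))$ is continuous in $L$. Conversely, if $Q$ is unitary and GEPP gives $PQ=LU$, then $PQ=Q(L)D$ for a unitary diagonal $D$, and $\rho(Q)=\rho(Q(L))$. Therefore
\begin{equation}\label{eq:reduce}
g(\Or(n))=\max_{L\in\mathcal L_n(\mathbb R)}\rho(Q(L)),\qquad
g(\Un(n))=\max_{L\in\mathcal L_n(\mathbb C)}\rho(Q(L)).
\end{equation}

\begin{remark}\label{rem:ties}
The converse above holds for every tie-breaking rule. Also, no ties occur for $Q(\V I+t(L-\V I))$ when $0\le t<1$. Letting $t\to1$ shows that the right sides of \eqref{eq:reduce} are the suprema for every rule.
\end{remark}

Given $L\in\mathcal L_n(\mathbb C)$, we will always write
\[
Q=Q(L),\qquad E=L-L_n,\qquad \bg^T=\V e_n^TL^{-1}.
\]
The expansion $L^{-1}=\sum_{r\ge0}(\V I-L)^r$ and the identity $\bg^T(L_n+E)=\V e_n^T$ give, respectively,
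\begin{equation}\label{eq:gamma}
|\gamma_i|\le w_i\quad\text{for all }i,\qquad\qquad \V w^T-\bg^T=\bg^TEL_n^{-1}.
\end{equation}
The next two lemmas are elementary. The last row of $L^{-1}$ is a familiar tool for studying the last pivot \cite{HH,PM,Tr}, and column spaces are used to discuss GEPP growth in \cite[Lecture 22]{TB}.

\begin{lemma}\label{l:pivot}
We have $|Q_{in}|=|\gamma_i|/\|\bg\|$ for all $i$, and
\[
\frac{\|\bg\|}{\|Q\|_{\max}}\le\rho(Q)\le\max\left\{\omega,\frac{\|\bg\|}{\|Q\|_{\max}}\right\}.
\]
\end{lemma}

\begin{proof}
From $Q=LU$ we get $\bg^T=U_{nn}\V e_n^TQ^*$. Thus $|U_{nn}|=\|\bg\|$, and the first claim follows. Each step at most doubles the largest modulus of an entry, so the entries of $Q^{(1)},\dots,Q^{(n-1)}$ are bounded by $\omega\|Q\|_{\max}$. The only new nonzero entry of $Q^{(n)}$ is $U_{nn}$.
\end{proof}

Let $\mathcal V_j$ be the span of the first $j$ columns of $L$. Let $p_j(i)$ be the squared norm of the orthogonal projection of $\V e_i$ onto $\mathcal V_j$, often called a leverage score. Thus, for $1\le j<n$,
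\begin{equation}\label{eq:var}
p_j(i)=\max_{\V 0\ne\V x\in\mathcal V_j}\frac{|x_i|^2}{\|\V x\|^2},\qquad
1-p_j(i)=\operatorname{dist}(\V e_i,\mathcal V_j)^2=\max_{\V 0\ne\V z\perp\mathcal V_j}\frac{|z_i|^2}{\|\V z\|^2}.
\end{equation}

\begin{lemma}\label{l:lev}
We have $|Q_{ij}|^2=p_j(i)-p_{j-1}(i)$. Moreover, for every $h$,
\[
\max_j|Q_{ij}|^2\le\max\{p_h(i),\,1-p_h(i)\}.
\]
\end{lemma}

\begin{proof}
The first $j$ columns of $Q$ are an orthonormal basis of $\mathcal V_j$. Hence $p_j(i)=\sum_{l\le j}|Q_{il}|^2$, and $p_n(i)=1$.
\end{proof}

A single subspace whose leverage scores stay away from $0$ and $1$ therefore controls all the columns of $Q$.

\section{Extremal GEPP growth factors for $\Or(n)$ and $\Un(n)$}\label{sec:results}

\subsection{A nearly extremal orthogonal model, $\widetilde Q_n$}\label{sec:model}

Let $n\ge2500$ and $h=\lfloor n/2\rfloor$. Write $3h-n-2=15b+\nu$ with integers $b$ and $0\le\nu\le14$, and put $a=5b+n-2h+1$. Then $b\ge83$, $a>400$, and
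\[
a+\nu+10b=h-1,\qquad 2a+\nu+5b=n-h .
\]
Define pairs $(k_r',k_r)$ for $r=1,\dots,n-h$ as follows.
\begin{itemize}
\item[(i)] For $1\le r\le 2a$, the pair is $(0,\lceil r/2\rceil)$.
\item[(ii)] For $2a<r\le2a+\nu$, the pair is $(0,r-a)$.
\item[(iii)] For $r=2a+\nu+5t+u$ with $0\le t<b$ and $1\le u\le5$, the pair is $(k-5,k)$, where $k=a+\nu+10t+5+u$.
\end{itemize}
Each of $1,\dots,a$ occurs in exactly two of these pairs, and each of $a+1,\dots,h-1$ occurs in exactly one. Set
\begin{equation}\label{eq:model}
\widetilde L_n=L_n+2\sum_{r=1}^{n-h}\ \sum_{k_r'<k\le k_r}\V e_{h+r}\V e_k^T,\qquad
\widetilde Q_n=Q(\widetilde L_n).
\end{equation}
In each row below row $h$, one run of multipliers has been changed from $-1$ to $+1$. In particular, $\widetilde L_n\in\mathcal L_n(\mathbb R)$.

\begin{proposition}\label{p:model}
For $n\ge2500$, the entry of $\widetilde Q_n$ of largest modulus is in position $(1,n)$, and
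\[
\rho(\widetilde Q_n)\ge\beta_n-68\cdot2^{n/2}.
\]
\end{proposition}

\subsection{Worst-case growth to second order}

The loss in Proposition~\ref{p:model} is unavoidable up to a constant factor, even when complex entries are allowed.

\begin{theorem}\label{thm:main}
For all $n\ge2$ we have $g(\Or(n))\le g(\Un(n))\le\beta_n$. Moreover,
\begin{align}
g(\Un(n))&\le\beta_n-2^{-28}\cdot2^{n/2}&&\text{for }n\ge20,\label{eq:upper}\\
g(\Or(n))&\ge\beta_n-68\cdot2^{n/2}&&\text{for }n\ge2500.\label{eq:lower}
\end{align}
Consequently, $g(\Or(n))$ and $g(\Un(n))$ are both $2^n/3-\Theta(2^{n/2})$ as $n\to\infty$.
\end{theorem}

We have not optimized the two constants or the two thresholds.

The theorem also shows how much worse GEPP can be than complete pivoting (GECP) on the same orthogonal matrix. This gap was conjectured in \cite[Section 3.2]{PM} to be asymptotic to $2^{n-1}/\sqrt3$. Wilkinson's bound \cite{Wi61} gives $1\le\rho^{\operatorname{GECP}}\le2n^{(\ln n)/4+1/2}=o(2^{n/2})$, so we obtain the following.

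\begin{corollary}
As $n\to\infty$,
\[
\sup_{Q\in\Or(n)}\big(\rho^{\operatorname{GEPP}}(Q)-\rho^{\operatorname{GECP}}(Q)\big)=2^n/3-\Theta(2^{n/2}).
\]
\end{corollary}

\subsection{The dimensions in which $Q_n$ is extremal}

\begin{theorem}\label{thm:small}
For $n=2,3,4,5,6$ we have $\rho(Q_n)=g(\Or(n))=g(\Un(n))=\beta_n$, with respective values $2$, $3$, $11/2$, $43/4$, $171/8$. For every $n\ge7$,
\[
\rho(Q_n)<g(\Or(n))\le g(\Un(n))<\beta_n .
\]
\end{theorem}

The first failure can be checked by hand.

\begin{example}\label{ex:7}
Let $L=L_7+\frac16\V e_7\V e_2^T$. Columns $1,2,3,4,7$ of $Q=Q(L)$ are the normalizations of the following vectors, the last of which is $6\bg$:
\[
\begin{array}{c|rrrrrrr|r}
\text{column}&&&&&&&&\text{squared norm}\\\hline
1&1&-1&-1&-1&-1&-1&-1&7\\
2&-23&65&-19&-19&-19&-19&-12&6342\\
3&-112&-38&715&-191&-191&-191&-216&681312\\
4&-160&-14&-73&2245&-763&-763&-792&6862752\\
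7&191&95&48&24&12&6&6&48602
\end{array}
\]
The largest squared entry in the first four columns is $715^2/681312<0.7504$, while $Q_{17}^2=191^2/48602>0.7506$. In each row of $Q$, the squares of the five known entries sum to more than $1/4$. The entries in columns $5$ and $6$ therefore have squares below $3/4$. Hence $\|Q\|_{\max}=Q_{17}$, and Lemma~\ref{l:pivot} gives
\[
\rho(Q)=\frac{48602}{6\cdot191}>42.41 .
\]
For $Q_7$ we have $\|\V w\|^2=1366$, and its $(3,3)$ entry has square $1681/2210$ by \eqref{eq:F} below. Thus $\rho(Q_7)\le(1366\cdot2210/1681)^{1/2}<42.38$.
\end{example}

\begin{remark}
It is asked in \cite[Section 3.3]{PM} whether $\rho(Q(L))$ is monotone in the largest growth factor among all matrices with lower triangular factor $L$. The latter quantity is maximal at $L=L_n$. By Theorem~\ref{thm:small}, the answer is negative for every $n\ge7$.
\end{remark}

\section{Proofs of results in Section \ref{sec:results}}\label{sec:proofs}

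We will repeatedly describe a vector $\V y$ by its partial sums $s_k=y_1+\dots+y_k$, with $s_0=0$. In these coordinates,
\begin{equation}\label{eq:s}
(L_n\V y)_k=s_k-2s_{k-1}.
\end{equation}

\subsection{The lower bound}

We first show that the single subspace $\mathcal V_h$ controls all rows of $\widetilde Q_n$ but the first.

\begin{lemma}\label{l:balanced}
Let $n\ge2500$ and $L=\widetilde L_n$. Then $4/13\le p_h(i)\le0.748$ for $2\le i\le n$.
\end{lemma}

\begin{proof}
By \eqref{eq:model} and \eqref{eq:s}, $\mathcal V_h$ consists of the vectors $\V x$ of the form
\begin{equation}\label{eq:Vh}
x_k=s_k-2s_{k-1}\quad(1\le k\le h),\qquad
x_{h+r}=-s_h+2(s_{k_r}-s_{k_r'})\quad(1\le r\le n-h),
\end{equation}
where $s_0=0$ and $s_1,\dots,s_h$ are arbitrary.

For the lower bound, fix $1\le k\le h-1$. Take $s_k=1$ and all other $s_l=0$. Then $x_k=1$, $x_{k+1}=-2$, and $x_{h+r}=\pm2$ for the one or two values of $r$ whose pair contains $k$. All other entries vanish, so $\|\V x\|^2\le13$. As $k$ varies, each index $i\ge2$ carries an entry of modulus $2$ in one of these vectors. By \eqref{eq:var}, $p_h(i)\ge4/13$.

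For the upper bound we construct vectors orthogonal to $\mathcal V_h$. Let $\V x$ be as in \eqref{eq:Vh}. The pairs of type (i) give $x_{h+2k}-2x_{h+2k-2}-2x_k=s_h$ for $2\le k\le a$. Thus
\[
\V f=\frac1{a-1}\sum_{k=2}^a(\V e_{h+2k}-2\V e_{h+2k-2}-2\V e_k)
\]
satisfies $\V f^T\V x=s_h$. Since $a>400$,
\[
\|\V f\|_\infty=\frac2{a-1}\le0.005,\qquad \|\V f\|^2=\frac{5a-1}{(a-1)^2}\le0.013 .
\]
Next, for $1\le k\le h-1$ let $\V g_k=\sum_{l=k+1}^h2^{k+1-l}\V e_l$. A telescoping sum gives
\[
\V g_k^T\V x=2^{k+1-h}s_h-2s_k .
\]
Fix $r$, write $k=k_r$, and define
\[
\begin{array}{lll}
\V z=\V e_{h+r}+\V g_k,&\theta=1-2^{k+1-h}&\text{for types (i) and (ii)},\\[3pt]
\V z=\V e_{h+r}+\V g_k-\V g_{k-5},\quad&\theta=1-\frac{31}{32}2^{k+1-h}\quad&\text{for type (iii)}.
\end{array}
\]
In both cases $0\le\theta\le1$ and $\V z^T\V x=-\theta s_h$. Hence $\V z+\theta\V f\perp\mathcal V_h$.

For types (i) and (ii), $z_{h+r}=z_{k+1}=1$ and $\|\V z\|^2\le7/3$. For type (iii), $z_{h+r}=1$, $z_{k-4}=-1$, $z_{k+1}=31/32$, and
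\[
\|\V z\|^2\le1+\tfrac43(1-4^{-5})+\tfrac43\left(\tfrac{31}{32}\right)^2=\tfrac{43}{12}.
\]
In all cases $\|\V z\|_1\le5$, so
\[
\|\V z+\theta\V f\|^2\le\tfrac{43}{12}+2\cdot5\cdot0.005+0.013<3.65 .
\]
Each of $1,\dots,h-1$ occurs in a pair. Therefore, for every $i\ge2$, some $r$ gives $|z_i|\ge31/32$, and then $|z_i+\theta f_i|>0.96$. By \eqref{eq:var}, $1-p_h(i)\ge0.96^2/3.65>0.252$.
\end{proof}

It remains to estimate what the sign changes cost in the numerator.

\begin{proof}[Proof of Proposition \ref{p:model}]
Let $L=\widetilde L_n$. The pairs of type (i) contribute $\sum_{k=1}^a(2^{1-k}+2^{-k})<3$ to the sum $\sum_r2^{k_r-r}$. For type (ii), $k_r-r=-a$. For type (iii), $k_r-r=5t+5-a\le-1-5(b-1-t)$. Hence
\[
\sum_{r=1}^{n-h}2^{k_r-r}\le3+14\cdot2^{-a}+\tfrac52\cdot\tfrac{32}{31}<6 .
\]
By \eqref{eq:Linv}, \eqref{eq:gamma} and $w_i\le2^{n-i}$,
\[
|w_l-\gamma_l|\le\sum_r2^{n-h-r}\sum_{k\le k_r}2\cdot2^{k-l}
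\le2^{n-h+2-l}\sum_r2^{k_r-r}\le24\cdot2^{n-h-l}.
\]
Summing over $l$ gives $\|\V w-\bg\|_1\le24\cdot2^{n-h}\le34\cdot2^{n/2}$. As $n\ge2500$, it follows that
\[
Q_{1n}^2=\frac{\gamma_1^2}{\|\bg\|^2}\ge\frac{3(\omega-34\cdot2^{n/2})^2}{4\omega^2+2}>0.749 .
\]
The other entries of the first row thus have squares below $0.251$. By Lemmas~\ref{l:lev} and~\ref{l:balanced}, the entries of all remaining rows have squares at most $0.748$. So $\|Q\|_{\max}=|Q_{1n}|$. Finally, $w_l^2-\gamma_l^2\le2\omega|w_l-\gamma_l|$, and Lemma~\ref{l:pivot} yields
\[
\rho(Q)\ge\frac{\|\bg\|^2}{|\gamma_1|}\ge\frac{\|\V w\|^2-2\omega\|\V w-\bg\|_1}{\omega}\ge\beta_n-68\cdot2^{n/2}.\qedhere
\]
\end{proof}

\subsection{The upper bound}

Let $L\in\mathcal L_n(\mathbb C)$, and let $D$ be unitary diagonal with $D_{nn}=1$. Replacing $L$ by $DLD^*$ replaces $Q$ by $DQD^*$ and $\bg^T$ by $\bg^TD^*$, and it leaves $\rho(Q)$ unchanged. Throughout this subsection we may therefore assume that $\gamma_i\ge0$ for all $i$. Put
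\[
\Delta=\omega-\gamma_1\in[0,\omega].
\]
The argument has three steps. Growth near $\beta_n$ makes $\Delta$ small. This makes $E$ small in a wide band around the diagonal. That in turn forces a large diagonal entry in $Q$. We will use
\begin{equation}\label{eq:54}
\tfrac54\omega\le\beta_n-\tfrac1{12}\omega .
\end{equation}

\begin{lemma}\label{l:deficit}
If $n\ge4$, then $\rho(Q)\le\beta_n-\Delta/12$.
\end{lemma}

\begin{proof}
Let $M=\|\bg\|_\infty$. Lemma~\ref{l:pivot} gives $\|Q\|_{\max}\ge M/\|\bg\|$, and so $\rho(Q)\le\max\{\omega,\|\bg\|^2/M\}$. By \eqref{eq:54}, only the second term needs attention. Since $\omega\ge4$,
\[
S:=\sum_{l\ge2}w_l^2=\frac{\omega^2+2}3\le\frac{3\omega^2}8,\qquad
\sum_{l\ge3}w_l^2\le\frac{\omega^2}8,\qquad \sum_{l\ge3}w_l=\frac\omega2 .
\]
If $M>\omega/2$, then $M=\gamma_1$ by \eqref{eq:gamma}, and
\[
\beta_n-\frac{\|\bg\|^2}M\ge\omega+\frac S\omega-M-\frac SM=\Delta\left(1-\frac S{M\omega}\right)\ge\frac\Delta4 .
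\]
If $\omega/4\le M\le\omega/2$, then $\|\bg\|^2/M\le2M+\omega^2/(8M)\le5\omega/4$, by convexity in $M$. If $M<\omega/4$, then $\|\bg\|^2/M\le\|\bg\|_1\le2M+\omega/2\le\omega$. In these last two cases, \eqref{eq:54} and $\Delta\le\omega$ finish the proof.
\end{proof}

\begin{lemma}\label{l:band}
If $\Delta\le\omega/4$, then $\displaystyle\sum_{i>k}2^{n-5-(i-k)}|E_{ik}|^2\le\Delta$.
\end{lemma}

\begin{proof}
The row vector $\boldsymbol\delta^T=\bg^TE=\V e_n^T-\bg^TL_n$ is real. For $i>k$, the inequality $|E_{ik}-1|=|L_{ik}|\le1$ gives $\operatorname{Re}E_{ik}\ge|E_{ik}|^2/2$. Hence
\begin{equation}\label{eq:delta}
\delta_k=\sum_{i>k}\gamma_i\operatorname{Re}E_{ik}\ge\frac12\sum_{i>k}\gamma_i|E_{ik}|^2\ge0 .
\end{equation}
By \eqref{eq:gamma}, $w_l-\gamma_l=\sum_{k\ge l}\delta_k(L_n^{-1})_{kl}$. The two sides of \eqref{eq:Linv} then give
\[
\Delta\ge\sum_k2^{k-2}\delta_k,\qquad
w_l-\gamma_l\le\sum_k2^{k-l}\delta_k\le2^{2-l}\Delta\le2^{n-2-l}.
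\]
Since $w_l\ge2^{n-1-l}$, we obtain $\gamma_l\ge2^{n-2-l}$ for all $l$. Insert this in \eqref{eq:delta}, multiply by $2^{k-2}$, and sum over $k$.
\end{proof}

\begin{lemma}\label{l:rigid}
Let $4\le j\le n-15$. If $\|E_{:,j-3:j}\|\le1/32$ and $\|E_{1:j+15,:}\|\le1/32$, then $|Q_{jj}|^2>0.86$.
\end{lemma}

\begin{proof}
We show that $\V e_j$ is close to $\mathcal V_j$ and nearly orthogonal to $\mathcal V_{j-1}$.

First take $\V y=\frac12\V e_j-\frac14\V e_{j-1}-\frac18\V e_{j-2}-\frac18\V e_{j-3}$. Then $\|\V y\|\le1$, and \eqref{eq:s} gives $L_n\V y=\V e_j-\frac18\V e_{j-3}$. Thus $\|L\V y-\V e_j\|\le\frac18+\frac1{32}$. Since $L\V y\in\mathcal V_j$, we get $p_j(j)\ge1-(5/32)^2$.

Now let $\V x=L\V y\in\mathcal V_{j-1}$, where $\V y$ is any vector supported on $1,\dots,j-1$. Let $\V s=(s_1,\dots,s_{j-1})$ be its partial sums, and put $\V u=(L_n\V y)_{1:j+15}$. By \eqref{eq:s}, the last sixteen entries of $\V u$ all equal $-s_{j-1}$. In particular $|u_j|\le\|\V u\|/4$. Also,
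\[
2\V s=(s_2,\dots,s_{j-1},0)-(u_2,\dots,u_{j-1},2u_j),
\]
and the last vector has norm at most $\|\V u\|$. Hence $\|\V s\|\le\|\V u\|$ and $\|\V y\|\le2\|\V u\|$. The second hypothesis now gives $\|\V x_{1:j+15}-\V u\|\le\|\V u\|/16$. It follows that
\[
\|\V x\|\ge\tfrac{15}{16}\|\V u\|,\qquad |x_j|\le\tfrac5{16}\|\V u\|\le\tfrac13\|\V x\| .
\]
So $p_{j-1}(j)\le1/9$. By Lemma~\ref{l:lev}, $|Q_{jj}|^2\ge1-\frac{25}{1024}-\frac19>0.86$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound \eqref{eq:lower} follows from Proposition~\ref{p:model}. For the upper bounds, \eqref{eq:reduce} allows us to consider only $Q=Q(L)$, normalized as above.

For $n\ge4$, Lemma~\ref{l:deficit} gives $\rho(Q)\le\beta_n$. For $n=3$ we have $M=\|\bg\|_\infty\in[1,2]$, so $\rho(Q)\le\max\{2,M+2/M\}\le3=\beta_3$. For $n=2$ we have $\rho(Q)\le2=\beta_2$.

Let $n\ge20$. If $\Delta\ge2^{n/2-24}$, then Lemma~\ref{l:deficit} gives $\rho(Q)\le\beta_n-2^{n/2-28}$. Otherwise Lemma~\ref{l:band} applies, and
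\[
\sum_{0<i-k\le n/2+9}|E_{ik}|^2\le2^{14-n/2}\Delta\le2^{-10}.
\]
Take $j=\lceil n/2\rceil-6$, so that $4\le j\le n-15$. If $i\le j+15$, then $i-k\le j+14\le n/2+9$. If $k\ge j-3$, then $i-k\le n-j+3\le n/2+9$. Both submatrices in Lemma~\ref{l:rigid} therefore have Frobenius norm at most $1/32$, and so $\|Q\|_{\max}^2>0.86$. Since $\|\bg\|^2\le\|\V w\|^2\le1.34\,\omega^2$, Lemma~\ref{l:pivot} and \eqref{eq:54} give
\[
\rho(Q)\le\sqrt{1.34/0.86}\;\omega<\tfrac54\omega\le\beta_n-\tfrac1{12}\omega\le\beta_n-2^{n/2-28}.
\]
This proves \eqref{eq:upper}. The last assertion follows from $\beta_n=2^n/3+\mathcal O(2^{-n})$.
\end{proof}

\subsection{Extremality of $Q_n$}

Put $t_j=(4^j-1)/3$. For a column index $j<n$, write $m=n-j$. By \cite[Proposition 3.1]{PM}, column $j$ of $Q_n$ is proportional to the vector with entries
\[
-(m-1)2^{j-i-1}\quad(i<j),\qquad 2mt_{j-1}+1\quad(i=j),\qquad -(2t_{j-1}+1)\quad(i>j).
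\]
The diagonal entry has the largest modulus in this column. So every off-diagonal entry in the first $n-1$ columns of $Q_n$ has square at most $1/2$. The entries in positions $(1,1)$ and $(n-1,n-1)$ have squares $1/n$ and $1/2$. The largest square in the last column is
\[
(Q_n)_{1n}^2=\frac{3\omega^2}{4\omega^2+2}\in\left[\tfrac12,\tfrac34\right).
\]
The remaining entries are covered by the next lemma, which also gives their response to a change in the corner multiplier.

\begin{lemma}\label{l:deriv}
Let $L=L_n+\vep\V e_n\V e_1^T$, $2\le j\le n-2$ and $m=n-j$. At $\vep=0$,
\begin{equation}\label{eq:F}
F_j:=1-Q_{jj}^2=\frac m{1+mt_j}+\frac{t_{j-1}}{1+(m+1)t_{j-1}} .
\end{equation}
If $m\ge5$, then also $\frac{d}{d\vep}\log\big(\|\bg\|^2/Q_{jj}^2\big)>0$ at $\vep=0$.
\end{lemma}

\begin{proof}
For $1\le k\le n-2$, let $\V v=(2^{k-1},\dots,2,1)^T$, so that $\|\V v\|^2=t_k$. A vector $\V x\in\mathcal V_k$ is determined by $\boldsymbol\xi=\V x_{1:k}$, through $x_i=-\V v^T\boldsymbol\xi$ for $k<i<n$ and $x_n=-(\V v-\vep\V e_1)^T\boldsymbol\xi$. The Gram matrix of this parametrization is
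\[
G=\V I+(n-k-1)\V v\V v^T+(\V v-\vep\V e_1)(\V v-\vep\V e_1)^T ,
\]
and $p_k(k)=(G^{-1})_{kk}$, $p_k(k+1)=\V v^TG^{-1}\V v$. Let $N_k=1+(n-k)t_k$, and let primes denote derivatives in $\vep$. At $\vep=0$,
\[
G^{-1}=\V I-\frac{n-k}{N_k}\V v\V v^T,\qquad G^{-1}\V v=\frac{\V v}{N_k},\qquad
(G^{-1})'=G^{-1}(\V e_1\V v^T+\V v\V e_1^T)G^{-1}.
\]
Taking $k=j$ and $k=j-1$ gives
\[
p_j(j)=1-\frac m{N_j},\quad p_j(j)'=-\frac{m2^j}{N_j^2},\quad
p_{j-1}(j)=\frac{t_{j-1}}{N_{j-1}},\quad p_{j-1}(j)'=\frac{2^{j-1}t_{j-1}}{N_{j-1}^2}.
\]
Now \eqref{eq:F} follows from Lemma~\ref{l:lev}.

Put $\tau=1/t_{j-1}\in(0,1]$, and note that $4^{j-1}\tau=3+\tau$. The formulas above imply
\[
0<Q_{jj}^2\le\frac{m+\tau}{m+1+\tau},\qquad
-(Q_{jj}^2)'\ge\frac{2^{1-j}(3+\tau)}{(m+1+\tau)^2}.
\]
For $m\ge5$ we have $(m+\tau)(m+1+\tau)\le2^m(3+\tau)/3$. Indeed, for $m=5$ this reads $\tau^2+\tau/3\le2$, and increasing $m$ by one less than doubles the left side. Therefore
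\[
-(\log Q_{jj}^2)'\ge\frac{2^{1-j}(3+\tau)}{(m+\tau)(m+1+\tau)}\ge6\cdot2^{-n}.
\]
On the other hand, $\bg=\V w-\vep\V e_1$ by \eqref{eq:gamma}, so $(\log\|\bg\|^2)'=-2\omega/\|\V w\|^2>-6\cdot2^{-n}$. Adding the two inequalities proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Suppose $n\le6$. Indices $2\le j\le n-2$ exist only for $n\ge4$, and then $(Q_n)_{1n}^2\ge8/11$. By \eqref{eq:F}, the corresponding values of $(Q_n)_{jj}^2$ are
\[
\tfrac{25}{44}\quad(n=4),\qquad \tfrac{49}{80},\ \tfrac{441}{688}\quad(n=5),\qquad
\tfrac9{14},\ \tfrac{961}{1344},\ \tfrac{7225}{10944}\quad(n=6).
\]
All are less than $8/11$. So $\|Q_n\|_{\max}=\omega/\|\V w\|$ for $2\le n\le6$, and Lemma~\ref{l:pivot} gives $\rho(Q_n)=\beta_n$. By Theorem~\ref{thm:main}, this is the maximum over $\Un(n)$.

Next we show that $\rho(Q_n)<g(\Or(n))$ for $n\ge7$. Example~\ref{ex:7} covers $n=7$. For $n\ge8$, we locate the largest entries of $Q_n$ using \eqref{eq:F}.
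\begin{itemize}
\item If $n\ge9$, then $F_3<\frac1{21}+\frac5{36}<0.19$. Whenever $m\le4$, we have $t_{j-1}\ge21$ and $F_j>\frac{21}{106}>0.19$.
\item If $n=8$, then $F_3=\frac5{106}+\frac5{31}<0.209$. Also $F_4=\frac4{341}+\frac{21}{106}>0.209$ and $F_5,F_6>\frac{21}{85}>0.209$.
\end{itemize}
In both cases $(Q_n)_{33}^2>3/4$. Every entry of largest modulus in $Q_n$ is thus a diagonal entry with $j\ge2$ and $m\ge5$.

Let $L=L_n+\vep\V e_n\V e_1^T\in\mathcal L_n(\mathbb R)$ with $\vep>0$ small. By continuity, $\|Q\|_{\max}$ is attained at one of the positions where $\|Q_n\|_{\max}$ is attained. Lemma~\ref{l:deriv} applies at each of these finitely many positions. Hence, for small enough $\vep$,
\[
\rho(Q)\ge\frac{\|\bg\|}{\|Q\|_{\max}}>\frac{\|\V w\|}{\|Q_n\|_{\max}}=\rho(Q_n).
\]
The final equality follows from Lemma~\ref{l:pivot}, because $\|\V w\|/\|Q_n\|_{\max}\ge\omega$.

Finally, let $n\ge7$ and suppose that $g(\Un(n))=\beta_n$. Take a maximizer $L$ in \eqref{eq:reduce}, normalized so that all $\gamma_i\ge0$. Lemma~\ref{l:deficit} gives $\Delta=0$, and then Lemma~\ref{l:band} gives $L=L_n$. So $\rho(Q_n)=\beta_n$, which contradicts $\rho(Q_n)<g(\Or(n))\le\beta_n$.
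\end{proof}

\begin{thebibliography}{99}

\bibitem{BZ} J.~L. Barlow and H.~Zha, \emph{Growth in Gaussian elimination, orthogonal matrices, and the 2-norm}, SIAM J. Matrix Anal. Appl., 19 (1998), pp.~807--815.

\bibitem{HH} N.~J. Higham and D.~J. Higham, \emph{Large growth factors in Gaussian elimination with pivoting}, SIAM J. Matrix Anal. Appl., 10 (1989), pp.~155--164.

\bibitem{HT} H.~Huang and K.~Tikhomirov, \emph{Average-case analysis of the Gaussian elimination with partial pivoting}, arXiv:2206.01726, 2022.

\bibitem{PM} J.~Peca-Medlin, \emph{Growth factors of orthogonal matrices and local behavior of Gaussian elimination with partial and complete pivoting}, arXiv:2308.16146, 2023.

\bibitem{SU} R.~Shah and J.~Urschel, \emph{Entry growth in Gaussian elimination}, arXiv:2608.19189, 2026.

\bibitem{SY} D.~A. Spielman and X.~Yu, \emph{Large growth happens: Gaussian elimination with partial pivoting on random matrices}, arXiv:2610.08701, 2026.

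\bibitem{St} G.~Stepaniants, counterexample of order eight, contributed to the online collection \emph{Open Problems in Numerical Linear Algebra}, 2026. Cited from memory; the attribution has not been verified.

\bibitem{Tr} L.~N. Trefethen, \emph{Instability of Gaussian elimination is exponentially rare (proof of partial result)}, arXiv:2610.04761, 2026.

\bibitem{TB} L.~N. Trefethen and D.~Bau, III, \emph{Numerical Linear Algebra}, SIAM, Philadelphia, 1997.

\bibitem{Ur} J.~Urschel, \emph{On the growth factor of random matrices}, arXiv:2610.06785, 2026.

\bibitem{Wi61} J.~H. Wilkinson, \emph{Error analysis of direct methods of matrix inversion}, J. ACM, 8 (1961), pp.~281--330.

\end{thebibliography}

\end{document}
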